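# Preserving Controllability in the Modified Evolution Partial Differential Equation for Control-Affine Optimal Control Problems with Terminal Constraint

Claude

*Autonomous unpublished manuscript*

*Abstract:* **The convergence theorem for the Modified Evolution Partial Differential Equation (MEPDE) assumes that the linearized dynamics stay controllable and that the multipliers stay bounded. For control-affine systems with drift, we replace the first assumption by a Lie rank condition on the data. An arbitrarily small multiple of one explicit continuous function is added to the guessed control, and the guessed state is made to obey the dynamics on a short final interval. The evolution then cannot lose controllability within finite time and finite path length. From such a guess, if it is feasible, the solution exists forever and its optimality residual is square integrable, with no assumption on the multipliers. If it is infeasible, one weighted integral of the costate and multipliers must be finite. With finite-time feasibility gains, this is proved near regular feasible solutions, and for a class of uniformly bracket-generating systems after a large oscillation is added to the guess. Examples show that the small perturbation cannot be Hölder continuous and that affinity in the control cannot be dropped.**

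## I. Introduction

An Optimal Control Problem (OCP) can be solved by letting a guess evolve in an artificial time until it meets the optimality conditions. The Variation Evolving Method follows this idea. For terminal constraints, Zhang, He and Liao [1] extended it from feasible guesses [2] to arbitrary ones through the MEPDE. Their Theorem 1 asserts that feasibility and optimality are reached in the limit, under two assumptions on the unknown solution:

- **(C)** the controllability Gramian stays invertible;
- **(B)** the multipliers and the costate-type variables stay bounded.

Their paper ends by singling out the preservation of controllability as the point where the method may fail.

Related flows in optimization [3]–[6] also rely on constraint qualifications. Penalization [7] and Tikhonov regularization [8] avoid singular Gramians but give up exact constraints. The continuation method for motion planning is known to be well posed under strong bracket or second-order conditions [9], [10], and the deformation theory of [11] requires the singular controls to be "soft". Choosing a generic target is no remedy, since an endpoint map may have no regular values [12]. Generic smooth controls are nonsingular [13], [14], but this concerns only the start of an evolution.

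The closest work is that of Gassiat and Suciu [15], from whom we take the idea that an irregular guess protects against singular controls. They start the gradient flow of the terminal error of a driftless system from white noise, which no $L^2$ correction can make singular. They prove convergence for bounded trajectories and for step-two nilpotent systems. White noise has infinite energy, so it cannot be used with a quadratic control cost. A perturbation of finite energy, in contrast, can be cancelled by the evolution.

Our observation is that this cancellation can be forced to proceed one frequency at a time, and hence along a path of infinite length. A descent flow cannot cover such a path in finite time. For control-affine systems under a Lie rank condition, Theorem 1 uses this to remove (C) after an arbitrarily small change of the guess. It also removes (B) for feasible guesses and weakens (B) otherwise. Theorem 2 gives two situations in which infeasible guesses need neither assumption. To our knowledge, no earlier result gives global existence and asymptotic optimality in normal form for an exactly constrained evolution under a Lie rank condition alone.

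Without (B), the residual tends to zero outside a set of variation times of finite measure. One cannot ask for a limit satisfying the optimality conditions of [1], because no such point need exist (Example 1). Section II states the problem and the equation, Section III proves the results, and Section IV gives the examples.

## II. Preliminaries

### A. Problem definition

Write $y=(x,a,t)$, where $x\in\mathbb R^n$ is the state and $a$ is a vector of free parameters, possibly absent. A free terminal time is covered by setting $t_f=e^a$ and rescaling time to $[0,1]$.

**Problem 1**: Minimize
$$J=\varphi(x(1),a)+\int_0^1L(y,u)\,dt \tag{1}$$
over $z=(u,a)$, with $u\in L^2(0,1;\mathbb R^m)$, subject to
$$\dot x=f(y,u)=f_0(y)+F(y)u,\qquad x(0)=x_0,\qquad g_E(x(1),a)=0,\qquad g_I(x(1),a)\le0. \tag{2}$$

Here $F=[f_1,\dots,f_m]$ and $g=(g_E,g_I)\in\mathbb R^q$. An arbitrary guess $(x,z)$ with $x\in H^1$ has the *defect* $e=(e_0,e_f)=(x(0)-x_0,\ \dot x-f)$. We use $(z,e)$ as coordinates and write $\|\cdot\|$ for the Hilbert norms based on $L^2$. The following conditions hold throughout.

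- The data are $C^\infty$, and $J_*=\inf\varphi+\inf L>-\infty$.
- For bounded $y$ and $i+k\le3$, we have $|\partial_y^i\partial_u^kL|\le C(1+|u|)^{\max(2-k,0)}$.
- The state determined by $(z,e)$ exists on $[0,1]$ and is bounded when $(z,e)$ is bounded.

No convexity is required. By Gronwall's inequality, $J$ and $G(z,e)=g(x(1),a)$ have first derivatives that are bounded and Lipschitz on bounded sets.

### B. The MEPDE

Let $\nabla J$ be the gradient in $z$, let $A=D_zG$, and let $M=AA^*$ be the Gramian. The $u$-components of $A^*\mu$ and $\nabla J+A^*\pi$ are $F^Tp$ and $L_u+F^T\lambda$, where
$$\dot p=-f_x^Tp,\quad p(1)=g_x^T\mu;\qquad \dot\lambda=-f_x^T\lambda-L_x,\quad \lambda(1)=\varphi_x+g_x^T\pi. \tag{3}$$

A prime denotes the derivative in the variation time $\tau$. Fix a gain $K>0$ and a nonincreasing $C^1$ function $\theta$ with $\theta(0)=1$ and $\theta(\tau)\to0$. Let $\bar e$ be the initial defect and $\bar g=(G_E,\max(G_I,0))|_{\tau=0}$ the initial violation. Set
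$$e=\theta\bar e,\qquad \hat G=G-\theta\bar g,\qquad \beta=\theta'\,(D_eG[\bar e]-\bar g).$$
With $\Pi=\{\mu\in\mathbb R^q:\mu_I\ge0\}$, the evolution is
$$z'=-Kr,\qquad r=\nabla J+A^*\pi,\qquad \pi=\arg\min_{\mu\in\Pi}\Big\{\tfrac K2\|\nabla J+A^*\mu\|^2-\mu^T(\hat G+\beta)\Big\}. \tag{4}$$

For equality constraints, a fixed horizon and $\theta=e^{-\tau}$, this is exactly the MEPDE of [1], Eqs. (33) and (58), with scalar $K$ and unit feasibility gains. The optimality condition of [1] is $r=0$. For inequalities we follow [5] and impose the decay condition on all components, whereas [1] imposes it only on active or violated ones.

Where $M$ is invertible, the right side of (4) is locally Lipschitz in $z$. So if $M$ is invertible at $\tau=0$, there is a unique maximal solution with invertible $M$, defined on some interval $[0,\tau^*)$.

Since $\hat G'=Az'+\beta$, the minimization in (4) gives
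$$(\hat G'+\hat G)_E=0,\qquad(\hat G'+\hat G)_I\le0,\qquad \pi^T(Az'+\hat G+\beta)=0. \tag{5}$$
Thus $\hat G_E=0$ and $\hat G_I\le0$ along the solution, that is,
$$e=\theta\bar e,\qquad G_E=\theta\bar g_E,\qquad G_I\le\theta\bar g_I. \tag{6}$$

## III. MEPDE without the Controllability Assumption

### A. Modification of the definite conditions

Let $P_i$ be the $i$-th odd prime, and define $\gamma:[0,1]\to\mathbb R^m$ by
$$\gamma_i(\sigma)=\sum_{k\ge1}P_i^{-2k}\operatorname{dist}(P_i^k\sigma,\mathbb Z).$$
This function is Lipschitz and vanishes at $0$ and $1$.

For $j\ge3$, divide $I_j=[1-\frac1j,\,1-\frac1{j+1}]$ into $2^{j!}$ *cells* of equal length $\ell_j$, and put $h_j=1/\log j$. On each cell $[t_0,t_0+\ell_j]$ of $I_j$ set
$$w(t_0+\ell_j\sigma)=h_j\gamma(\sigma),$$
and set $w=0$ elsewhere. The function $w$ is continuous and depends only on $m$. For every $\kappa>0$,
$$\ell_j^\kappa/h_j\to0,\qquad \ell_{j+1}/\ell_j^\kappa\to0,\qquad \sum_jh_j|I_j|^{1/2}=\infty. \tag{7}$$

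**Definition 1**: A guess with control $u^0$ is *prepared* if, for some $\varepsilon\ne0$ and $\eta>0$, the defect $\bar e_f$ vanishes on $[1-\eta,1]$ and $u^0-\varepsilon w$ is Hölder continuous there.

Any guess whose control is Hölder continuous near $t=1$, in particular any guess admitted in [1], is easily prepared. One adds $\varepsilon w$ to the control and integrates the dynamics on $[1-\eta,1]$. This changes $x$ and $u$ arbitrarily little in the uniform norm. If the guess is feasible with invertible $M$, a small smooth correction restores feasibility, by the implicit function theorem.

### B. Mathematical validation

For a vector field $X(y)$ put
$$\mathrm{ad}_0X=X_t+X_xf_0-(f_0)_xX,\qquad \mathrm{ad}_iX=X_xf_i-(f_i)_xX\quad(1\le i\le m).$$
For a word $\alpha=(\alpha_1,\dots,\alpha_k)$ in the letters $0,\dots,m$, possibly empty, let $\mathrm{ad}_\alpha=\mathrm{ad}_{\alpha_1}\cdots\mathrm{ad}_{\alpha_k}$. Wherever $e_f=0$,
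$$\frac d{dt}\,p^TX=p^T\mathrm{ad}_0X+\sum_{i=1}^mu_i\,p^T\mathrm{ad}_iX. \tag{8}$$

**Assumption 1**: At every point $(x,a,1)$, the vectors $g_x\,\mathrm{ad}_\alpha f_i$, over all words $\alpha$ and $1\le i\le m$, span $\mathbb R^q$.

This holds when $g_x$ has full row rank and the system satisfies the strong accessibility rank condition. For an analytic time-invariant system on a fixed horizon, the condition at the terminal state of a trajectory is necessary for its Gramian to be invertible [16].

For $\nu\in L^1(0,1;\mathbb R^m)$ put $\nu_0=1$, and define the iterated integrals by $S^\nu_\emptyset=1$ and $S^\nu_{\alpha k}(\sigma)=\int_0^\sigma S^\nu_\alpha\nu_k$.

**Lemma 1**: For every integer $s\ge0$ there is $c_0>0$ such that $\|\nu-\gamma\|_{L^1}\le c_0$ implies
$$\Big\|\sum_{|\alpha|\le s}c_\alpha S^\nu_\alpha\Big\|\ge c_0\max|c_\alpha|$$
for all real coefficients $c_\alpha$.

**Proof**: Each $S_\alpha^\nu$ depends continuously, in the uniform norm, on $\nu\in L^1$. So it suffices to show that the $S^\gamma_\alpha$ are linearly independent.

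The terms of $\gamma_i$ have summable Lipschitz constants, so one-sided derivatives may be taken termwise. Let $\mathcal D_i$ be the dense set of fractions in $(0,1)$ whose reduced denominator is a power of $P_i$. At a point of $\mathcal D_i$, the first few terms of $\gamma_i$ are differentiable and all later ones have a convex corner. Hence $\gamma_i$ is not differentiable there, while every $\gamma_k$ with $k\ne i$ is.

Suppose $\sum c_\alpha S^\gamma_\alpha=0$. Evaluation at $0$ gives $c_\emptyset=0$. Differentiation gives $B_0+\sum_{i\ge1}B_i\gamma_i=0$, where $B_k=\sum_\alpha c_{\alpha k}S^\gamma_\alpha\in C^1$. Thus $B_i\gamma_i$ is differentiable on $\mathcal D_i$, which forces $B_i=0$ there and hence everywhere. Then $B_0=0$ too. Induction on the maximal word length completes the proof. ■

The next lemma shows that a single cell on which the control resembles $\gamma$ gives a polynomial bound on the Gramian.

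**Lemma 2**: Let Assumption 1 hold, and let $\mathcal B$ be a bounded set of pairs $(z,e)$ with $e_f=0$ on $[1-\eta,1]$. There is an integer $s$ with the following property, where $\rho=1/(2s+4)$. For each $\Delta\ge1$ there are $c>0$ and $j_0$ such that, if $(z,e)\in\mathcal B$, $j\ge j_0$, and on some cell of $I_j$
$$\int_0^1|u(t_0+\ell_j\sigma)-U-h_jD\gamma(\sigma)|\,d\sigma\le c\,h_j \tag{9}$$
for a vector $U$ and a matrix $D$ with $|U|\le\Delta\ell_j^{-\rho}$ and $|D|,|D^{-1}|\le\Delta$, then
$$\|A^*\mu\|\ge\ell_j^{s+1}|\mu|\qquad\text{for all }\mu\in\mathbb R^q. \tag{10}$$

**Proof**: Take $|\mu|=1$. On $\mathcal B$, both $x$ and $p$ are bounded in $H^1$ and hence equicontinuous. By Assumption 1 and compactness, there are $s$ and $c_1>0$ such that, for large $j$,
$$\max_{|\alpha|\le s,\ i\ge1}|p^T\mathrm{ad}_\alpha f_i|\ge c_1\quad\text{on }I_j. \tag{11}$$

Put $c=c_0/\Delta$ and drop the index $j$. On the cell, write $u=U+hD\nu(\sigma)$, so that $\|\nu-\gamma\|_{L^1}\le c_0$. Define
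$$Y_0=\mathrm{ad}_0+\sum_iU_i\,\mathrm{ad}_i,\qquad Y_k=h\sum_iD_{ik}\,\mathrm{ad}_i\quad(k\ge1).$$
Then (8) reads $\frac d{d\sigma}p^TX=\ell\sum_{k=0}^m\nu_k\,p^TY_kX$. Iterating it gives the Chen–Fliess expansion
$$(p^Tf_i)(t_0+\ell\sigma)=\sum_{|\alpha|\le s}\ell^{|\alpha|}S^\nu_\alpha(\sigma)\,(p^TY_\alpha f_i)(t_0)+O\big(\ell^{(1-\rho)(s+1)}\big). \tag{12}$$
The $L^2(d\sigma)$ norm of the left side is at most $\ell^{-1/2}\|A^*\mu\|$. Lemma 1 therefore gives
$$\max_{|\alpha|\le s,\ i\ge1}|(p^TY_\alpha f_i)(t_0)|\le C\ell^{-s}\big(\ell^{-1/2}\|A^*\mu\|+\ell^{(1-\rho)(s+1)}\big).$$

Each $\mathrm{ad}_k$ is a linear combination of $Y_0,\dots,Y_m$ with constant coefficients of size at most $C\ell^{-\rho}/h$. Using (11) and $1-\rho(2s+1)=3\rho$, we obtain
$$c_1\le Ch^{-s}\ell^{-s-\rho s-1/2}\|A^*\mu\|+Ch^{-s}\ell^{3\rho}.$$
By (7), the last term tends to zero. Since $\rho s<1/2$, the coefficient of $\|A^*\mu\|$ is $o(\ell^{-s-1})$. This proves (10). ■

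Now define
$$\Theta(\tau)=1+\int_0^\tau|\pi|.$$
The oscillation on $I_j$ survives until $\Theta$ reaches a power of its frequency.

**Lemma 3**: Let a solution of (4) from a prepared guess be bounded on a finite interval $[0,\tau_1)$. There is $\Delta\ge1$ with the following property. For large $j$, every cell of $I_j$, and every $\tau<\tau_1$ with $\Theta(\tau)\le\ell_j^{-1/4}$, there are $U$ and $D$ with $|U|\le\Delta\Theta(\tau)$, $|D|,|D^{-1}|\le\Delta$, and
$$\sup_\sigma|u(t_0+\ell_j\sigma,\tau)-U-h_jD\gamma(\sigma)|=o(h_j).$$
The estimate is uniform in the cell and in $\tau$ as $j\to\infty$.

**Proof**: The functions $y$ and $\lambda$ are jointly continuous in $(t,\tau)$. Moreover, $y$ is bounded and $|\lambda|\le C(1+|\pi|)$. Since $L_u$ is Lipschitz in $u$, the control on $[1-\eta,1]$ is the pointwise solution of
$$u'=-K\big(L_u(y,u)+F(y)^T\lambda\big).$$
On that interval, Gronwall's inequality, (2) and (3) give
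$$|u|\le C\Theta,\qquad|\dot x|\le C\Theta,\qquad|\dot\lambda|\le C\Theta^2(1+|\pi|).$$

Put $U=u(t_0,\tau)$, $y_0=y(t_0,\tau)$ and $d=u(t_0+\ell_j\sigma,\tau)-U$. Let $\kappa$ be the Hölder exponent in Definition 1. Then
$$d'=-K\big(L_u(y_0,U+d)-L_u(y_0,U)\big)+O\big(\ell_j\Theta^2(1+|\pi|)\big),\qquad d(0)=\varepsilon h_j\gamma(\sigma)+O(\ell_j^\kappa).$$
The integral of the forcing term is at most $C\ell_j\Theta^3\le C\ell_j^{1/4}$. Hence $|d|\le Ch_j$.

Let $D$ solve $D'=-KL_{uu}(y_0,U)D$ with $D(0)=\varepsilon I$. Since $L_{uu}$ is bounded, so are $D$ and $D^{-1}$. Since $L_{uuu}$ is bounded, Gronwall's inequality gives
$$|d-h_jD\gamma(\sigma)|\le C\big(h_j^2+\ell_j^\kappa+\ell_j^{1/4}\big)=o(h_j).\qquad■$$

The only quantity that remains to be controlled is the work spent on removing the infeasibility,
$$W=\int_0^{\tau^*}|\theta'|\,\big|\lambda(0)^T\bar e_0+\langle\lambda,\bar e_f\rangle-\pi^T\bar g\big|\,d\tau. \tag{13}$$

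**Theorem 1**: Consider Problem 1 under Assumption 1. For every prepared guess, every $K>0$ and every $\theta$ as in Section II.B, the following hold.

i) The Gramian is invertible at $\tau=0$. If $\tau^*<\infty$, then $\int_0^{\tau^*}\|z'\|\,d\tau=\infty$.

ii) If $W<\infty$, in particular if the guess is feasible, then $\tau^*=\infty$. Thus (C) holds, the infeasibility decays according to (6), and
$$\int_0^\infty\big(K\|r\|^2+|\pi^T\hat G|\big)\,d\tau\le J|_{\tau=0}-J_*+W. \tag{14}$$
Consequently, $\|r\|$ and the complementarity error $|\pi^T\hat G|$ tend to zero outside a set of $\tau$ of finite measure.

iii) If $W<\infty$ and $z$ and $\pi$ are bounded, then $\inf_{\mu\in\Pi}\big(\|\nabla J+A^*\mu\|+|\mu^T\hat G|\big)\to0$ as $\tau\to\infty$, with no exceptional set.

**Proof**: i) At $\tau=0$, condition (9) holds for large $j$ with $U=u^0(t_0)$ and $D=\varepsilon I$. So $M$ is invertible there.

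Suppose that both $\tau^*$ and the path length are finite. Then $z$ is bounded and has a limit at $\tau^*$. By (4),
$$\Lambda=\int_0^{\tau^*}\|A^*\pi\|\,d\tau<\infty.$$
Apply Lemma 2 to this trajectory, with $\Delta$ from Lemma 3, and put $\delta_j=\frac c2h_j|I_j|^{1/2}$. We claim that, for large $j$ and all $\bar\tau,\tau<\tau^*$,
$$\Theta(\bar\tau)\le\ell_j^{-\rho}\ \text{ and }\ \|u(\tau)-u(\bar\tau)\|\le\delta_j\quad\Longrightarrow\quad\text{(10) holds at }\tau. \tag{15}$$

Indeed, by averaging over the cells of $I_j$, the root mean square of $u(\tau)-u(\bar\tau)$ is at most $ch_j/2$ on one of them. Since $\rho\le1/4$, Lemma 3 applies on that cell at $\bar\tau$. Together these give (9) at $\tau$, which proves (15).

Assume that $\Theta$ is unbounded, and let $\tau_j$ be the first time at which $\Theta=\ell_j^{-\rho}$. If $u$ stayed within $\delta_j$ of $u(\tau_j)$ on $[\tau_j,\tau_{j+1}]$, then (15) would give $|\pi|\le\ell_j^{-s-1}\|A^*\pi\|$ there. Hence
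$$\ell_{j+1}^{-\rho}\le\ell_j^{-\rho}+\Lambda\,\ell_j^{-s-1}.$$
By (7), this is false for large $j$. So the path has length at least $\delta_j$ on each such interval. Since $\sum\delta_j=\infty$, this contradicts the finiteness of the length.

Therefore $\Theta$ is bounded. Fix a large $j$ with $\sup\Theta\le\ell_j^{-\rho}$, and use (15) with $\bar\tau=\tau$. It shows that $M$ is uniformly positive definite on $[0,\tau^*)$. The solution then extends beyond $\tau^*$, a contradiction.

ii) By (4) and (5),
$$\langle\nabla J,z'\rangle=\langle r,z'\rangle-\pi^TAz'=-K\|r\|^2+\pi^T(\hat G+\beta).$$
Also, $\pi^T\hat G\le0$ and $D_e(J+\pi^TG)[\bar e]=\lambda(0)^T\bar e_0+\langle\lambda,\bar e_f\rangle$. Hence
$$J'+K\|r\|^2+|\pi^T\hat G|=\theta'\big(\lambda(0)^T\bar e_0+\langle\lambda,\bar e_f\rangle-\pi^T\bar g\big).$$
Integration gives the bound (14) on $[0,\tau^*)$. If $\tau^*$ were finite, the Cauchy–Schwarz inequality would make the path length finite, contrary to i). Finally, every nonnegative integrable function tends to zero outside a set of finite measure.

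iii) Choose $\bar\tau\in[\tau,\tau+1]$ at which the integrand of (14) is at most its mean over that interval. As $\tau\to\infty$, this mean tends to zero, and so does the distance between the values of $(z,e)$ at $\tau$ and $\bar\tau$. Take $\mu=\pi(\bar\tau)$, and use the Lipschitz continuity of $\nabla J$, $A$ and $G$ on bounded sets. ■

For a feasible prepared guess, (14) gives
$$\min_{\tau\le T}\|r\|^2\le\frac{J|_{\tau=0}-J_*}{KT},$$
a rate that contains no controllability constant. For an infeasible one, $W$ is finite whenever $\lambda$ and $\pi$ are bounded on the set where $\theta'\ne0$. With $\theta=e^{-\tau}$, they may even grow like $e^{\kappa\tau}$ for any $\kappa<1$.

### C. Infeasible definite conditions

We now verify $W<\infty$ from the data, when $\theta$ vanishes after a finite time. For guesses far from feasibility we need a stronger hypothesis.

**Assumption 2**: There is no parameter $a$, and $(f_0)_x$ is bounded. The fields $f_1,\dots,f_m$ depend only on $x$, and they and each of their derivatives are bounded. There are $s$ and $c>0$ such that, for all $x$, $p$ and $\mu$,
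$$|g_x^T\mu|\ge c|\mu|,\qquad\max_{|\alpha|\le s,\ i\ge1}|p^T\mathrm{ad}_\alpha f_i(x)|\ge c|p|,$$
where $\alpha$ uses only the letters $1,\dots,m$.

This implies Assumption 1. Let $\Gamma$ be the $1$-periodic Lipschitz function with $\Gamma(\sigma)=\gamma(2\sigma)$ on $[0,\frac12]$ and $\Gamma(1-\sigma)=-\Gamma(\sigma)$. Put $V_N(t)=\delta N\Gamma(Nt)$ for integers $N\ge1$. Retracing loops of this kind come from [13], [14]. The usefulness of a linear growth estimate such as the following one is known from [9], [15].

**Lemma 4**: Under Assumption 2, there are $\delta>0$ and $C_1$ with the following property. If $R\ge1+\|u-V_N\|+\|e\|$ and $N\ge C_1R^2$, then $\sup|x|\le C_1R$, and every solution of $\dot p=-f_x^Tp$ satisfies
$$\sup|p|\le C_1R\,\|F^Tp\|.$$

**Proof**: Let $(\tilde x,\tilde p)$ solve the driftless system and its adjoint on $[0,1]$ with control $\delta\Gamma$. By the symmetry of $\Gamma$, this pair returns to its initial value. The expansion (12) on $[0,\frac12]$, without the letter $0$, and Lemma 1 give
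$$\|F(\tilde x)^T\tilde p\|\ge(c'\delta^s-C\delta^{s+1})\,|\tilde p(0)|,$$
with $c'>0$ independent of the initial point. Fix $\delta\le1$ so that the coefficient is a positive number $2c_2$.

Put $\psi=1+|x|+|u-V_N|+|e_f|$, $t_k=k/N$ and $\psi_k=\int_{t_k}^{t_{k+1}}\psi$. On $[t_k,t_{k+1}]$, compare $(x,p)$ with the time-rescaled loop that has the same value at $t_k$. Gronwall's inequality gives $|x-\tilde x|\le C\int_{t_k}^t\psi$. The loops are closed and have bounded size, so
$$|x(t)|\le|x(0)|+C+C\int_0^t\psi.$$
Hence $\sup|x|\le CR$ and $\|\psi\|\le CR$. For large $C_1$, every $\psi_k\le CR/\sqrt N$ is therefore small.

A second use of Gronwall's inequality gives $|p-\tilde p|\le C\psi_k|p(t_k)|$. For $p\ne0$ it follows that
$$\Big|\log\frac{|p(t_{k+1})|}{|p(t_k)|}\Big|\le C\psi_k,\qquad\int_{t_k}^{t_{k+1}}|F^Tp|^2\ge\frac{c_2^2}N|p(t_k)|^2.$$
Any $t$ lies in a block of $\lceil N/R^2\rceil$ consecutive periods. On this block, $\sum\psi_k\le\sqrt2\,\|\psi\|/R\le C$, so all the $|p(t_k)|$ are comparable to $|p(t)|$. Summing the second inequality over the block gives $|p(t)|^2\le CR^2\|F^Tp\|^2$. ■

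**Theorem 2**: Fix $K>0$ and consider either of the following cases.

a) Assumption 1 holds, and the guess is prepared and sufficiently close, in the coordinates $(z,e)$, to a given feasible solution with invertible Gramian.

b) Assumption 2 holds, and the guess is obtained from an arbitrary prepared guess by adding $V_N$ to the control and keeping the defect, with $N$ sufficiently large.

Then there is $\tau_0>0$ such that $W<\infty$ for every $\theta$ that vanishes on $[\tau_0,\infty)$. The evolution thus exists for all $\tau$, is exactly feasible for $\tau\ge\tau_0$, and satisfies (14).

**Proof**: It suffices to show that the solution extends past $\tau_0$, because the integrand of (13) is continuous and vanishes afterwards.

By (4) and (5), $z'$ is the projection of $-K\nabla J$ onto the convex set
$$\{v:\ (Av+\hat G+\beta)_E=0,\ (Av+\hat G+\beta)_I\le0\}.$$
This set contains $v_0=-A^*M^{-1}\beta$. Hence
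$$\|z'\|\le\|v_0\|+2K\|\nabla J\|,\qquad\|v_0\|=\sup_{\mu\ne0}\frac{|\mu^T\beta|}{\|A^*\mu\|}. \tag{16}$$

a) On a ball around the feasible solution, $M^{-1}$ is bounded. While $\tau\le\tau_0$ and the solution stays in this ball, (16) bounds its path length by $C(\|\bar e\|+|\bar g|+\tau_0)$. So it cannot leave the ball if the guess is close and $\tau_0$ is small.

b) The new guess is prepared, because $V_N$ is Lipschitz. Put $R(\tau)=1+\|u(\tau)-V_N\|+\|\bar e\|$. The value $R(0)$ does not depend on $N$, so Lemma 4 bounds $\bar g$ for all large $N$. While $N\ge C_1R^2$, Lemma 4 and $|\mu|\le C|p(1)|$ give $|\mu|\le CR\|A^*\mu\|$ and
$$|\mu^T\beta|=|\theta'|\,\big|p(0)^T\bar e_0+\langle p,\bar e_f\rangle-\mu^T\bar g\big|\le C_2|\theta'|R\,\|A^*\mu\|.$$
Here $C_2$ is independent of $N$ and $\theta$. By (16),
$$R'\le C_2|\theta'|R+2K\|\nabla J\|$$
almost everywhere.

Set $R_1=(R(0)+1)e^{C_2}$ and take $N\ge C_1(R_1+1)^2$. Then choose $\tau_0$ so that $2K\tau_0\|\nabla J\|\le1$ whenever $R\le R_1+1$. Since $\int|\theta'|=1$, Gronwall's inequality keeps $R\le R_1$ up to $\tau_0$. The Gramian stays uniformly invertible there, and the solution extends past $\tau_0$. ■

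## IV. Illustrative Examples

In the first example, (C) fails for every smooth feasible guess, while the evolution from every prepared feasible guess converges to the optimum.

**Example 1**: For an odd integer $k\ge5$, consider
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1^2,\qquad x(0)=0,\qquad x_3(1)=x_2(1)^k,$$
with $J=\frac12\int_0^1\big(u_1^2+(u_2+1)^2\big)dt$ and $K=1$.

Assumption 1 holds, since $\mathrm{ad}_1\mathrm{ad}_0f_1=(0,0,-2)^T$. Write $\zeta=x_2(1)$ and $x_3(1)=\langle Qu_1,u_1\rangle$, with $Q$ self-adjoint, positive and injective. Feasibility forces $\zeta\ge0$, so $u=0$ is the unique minimizer. The residual is
$$r=\big(u_1+2\pi Qu_1,\ \ u_2+1-k\pi\zeta^{k-1}\big).$$
At a feasible point, $r=0$ would give $\zeta>0$ and $\pi>0$, hence $u_1=0$, hence $\zeta=0$. So no feasible point satisfies the optimality condition of [1].

A feasible guess with $u_1^0=0$ is singular. From any other feasible guess,
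$$\pi=\frac{\zeta^{k-1}\big(k+(k-2)\zeta\big)}{4\|Qu_1\|^2+k^2\zeta^{2k-2}}>0,\qquad u_1=e^{-\tau}e^{-\Xi Q}u_1^0,\qquad\Xi=2\int_0^\tau\pi.$$
Put $E(\Xi)=\langle Qe^{-2\Xi Q}u_1^0,u_1^0\rangle$. Then $\zeta^k=e^{-2\tau}E$ and $2\|Qu_1\|^2=-e^{-2\tau}\,dE/d\Xi$. Integrating $d\tau/d\Xi=1/(2\pi)$ gives
$$\tau^*\le E(0)^{1/k}+\frac k2\int_0^\infty E^{1-1/k}\,d\Xi. \tag{17}$$

The operator $Q^{-1}$ is $-d^2/dt^2$ with mixed boundary conditions, so $Q^{-\kappa/2}$ has domain $H^\kappa$ for $0<\kappa<\frac12$. If $u_1^0\in H^\kappa$, then $E\le C(1+\Xi)^{-1-\kappa}$, and (17) is finite when $\kappa>1/(k-1)$.

For $k=5$, every feasible $C^1$ guess therefore fails in finite time. Every Hölder function lies in some $H^\kappa$, so taking $k$ large shows that no Hölder function can replace $w$ in Theorem 1.

From a feasible prepared guess, Theorem 1 gives $\tau^*=\infty$ and $\int_0^\infty\|r\|^2d\tau<\infty$. The formulas above, together with $(u_2-\zeta)'=-(u_2-\zeta)$, then show that $u$ converges exponentially in $L^2$ to the minimizer. The multiplier is unbounded, since otherwise $\|r\|\to1$. So Theorem 1 covers a case in which (B) is false.

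**Example 2**: In Example 1, replace $\dot x_3=x_1^2$ by $\dot x_3=u_1^2$. The system is still strongly accessible, but it is not control-affine. Now $Q=I$ and $E$ decays exponentially. By (17), every feasible guess in $L^2$ fails in finite time. Hence Theorem 1 does not extend to all the nonlinear dynamics allowed in [1].

The last example, adapted from [17], shows that $W$ can be infinite even when the problem is feasible.

**Example 3**: Let $\chi$ be smooth and periodic, have only simple zeros, and equal the identity on $[-1,1]$. Consider
$$\dot x_1=u_1,\qquad\dot x_2=\chi(x_1)^2+\chi(x_1)^3u_2,\qquad x(0)=0,\qquad x_2(1)+1=0,$$
with $J=\frac12\|u\|^2$. Assumption 2 holds with $s=3$, so Theorem 2 b) applies.

For $e=0$ and $\|u\|^2\le\frac12$, we have $G=1+P+S$, where $P=\int x_1^2$ and $S=\int x_1^3u_2$. From $\sup x_1^2\le2\|x_1\|\|u_1\|$ we get $|S|\le P\|u\|^2$. Thus $G\ge1$ and $\langle\nabla G,u\rangle=2P+4S\ge0$. Equation (4) then gives
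$$J'\le\theta'\bar g\,\frac{\langle\nabla G,u\rangle}{\|\nabla G\|^2}\le0.$$
A solution that starts with $\bar e=0$ and $\|u\|^2<\frac12$ stays in this ball, where $G=\theta\bar g$ cannot fall below $1$. It therefore breaks down in finite time, whether prepared or not. So the large oscillation in Theorem 2 b) cannot be replaced by a small change of the control.

## V. Conclusion

For control-affine problems under a Lie rank condition, an arbitrarily small and problem-independent change of the guess keeps the MEPDE controllable along every arc of finite duration and length. Once feasibility is reached, neither controllability nor bounded multipliers need be assumed. Before that, the finiteness of $W$ suffices, and Theorem 2 establishes it in two settings.

The results have two further limits. Assumption 1 involves all the terminal constraints, including inactive ones. Also, the theorems concern the continuous equation: the frequencies in $w$ exceed those of any fixed mesh, and nothing is claimed for a semi-discretization.
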